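\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\EAE}{\mathsf{EAE}}
\newcommand{\Reg}{\mathsf{Reg}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{Omniprediction Without Accuracy in Expectation:\\ A Pointwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
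\maketitle

An omnipredictor \cite{omni} is one predictor whose best responses compete with a benchmark class under many losses at once. Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala \cite{source} recently proved that an omnipredictor can miss the mean of the label by $1/4$ whenever the label is a Boolean function that is hard on average for the benchmark class. Their proof combines the theorem that multicalibration implies omniprediction with a closure theorem, which rests in turn on the structure theory of proper losses. This note addresses the following question:
\begin{center}
{\em Can the separation be read directly off the hardness assumption?}
\end{center}

It can, by taking the expectation of one inequality.
\begin{itemize}
\item \textbf{The separation follows from a supporting line.} At every point of the domain, the excess loss of the biased predictor is at most a linear combination of two tests that the hard function fools. The proof needs only the fact that a convex function of one variable lies above its supporting lines.
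\item \textbf{The same inequality controls the hidden constant.} Under any one of several mild qualifications, the constant depends only on the Lipschitz constant. A two-point example shows that some qualification is needed when actions are unbounded.
\end{itemize}

\thispagestyle{empty}
\newpage
\setcounter{page}{1}

\section{Introduction}

Let $(\x,\y)$ be a random example with a binary label, and let $p(\x)\in[0,1]$ be a prediction of that label. A decision maker with loss $\ell$ who trusts the prediction takes the action $k_\ell(p(\x))$ that would be optimal if the prediction were the true probability. The predictor is an \emph{omnipredictor} \cite{omni} if, for every loss in a given family, this does nearly as well as the best hypothesis in a class $\mC$.

Omnipredictors are usually built from multigroup fairness conditions such as multicalibration \cite{hkrr}, and \cite{swap} asked whether conditions of this kind characterize them. The main theorem of \cite{source} says that they do not. An omnipredictor can violate even \emph{accuracy in expectation}, the requirement $\E[p(\x)]=\E[\y]$ that all of these conditions imply. We give a direct proof of that theorem.

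\subsection{Results Overview}

\paragraph{The separation follows from a supporting line (Section~\ref{sec:main}).}
Fix a distribution $\mD_\X$ on a domain $\X$ and a class $\mC$ of functions $c:\X\to[-1,1]$. We keep the standing assumption of \cite[Section~2]{source} that $\mC$ contains the constant $1$. Say that $f:\X\to\{0,1\}$ is \emph{$(1/2-\eps)$-hard} for $\mC$ if
\begin{equation}\label{eq:hard}
\bigl|\E\bigl[c(\x)\bigl(f(\x)-\half\bigr)\bigr]\bigr|\le\eps
\qquad\text{for all }c\in\mC,
\end{equation}
where $\x\sim\mD_\X$. The \emph{expected accuracy error} and the \emph{regret} of a predictor $p$ are
\[
\EAE(p)=\bigl|\E[p(\x)-\y]\bigr|,
\qquad
\Reg_\ell(p)=\E[\ell(\y,k_\ell(p(\x)))]-\inf_{c\in\mC}\E[\ell(\y,c(\x))].
\]
Here is the theorem, with its $O(\eps)$ term made explicit.

\begin{theorem}[{\cite[Theorems 1.1 and 3.5]{source}}]\label{thm:main}
Let $f$ be $(1/2-\eps)$-hard for $\mC$, and let $\y=f(\x)$. There is a predictor $p$ with $\EAE(p)\ge1/4$ that is an omnipredictor with error $O(\eps)$ for convex, Lipschitz losses. Precisely, every convex, $B$-Lipschitz loss $\ell$ satisfies
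\[
\Reg_\ell(p)\le 2B\bigl(1+|k_\ell(\half)|\bigr)\,\eps .
\]
\end{theorem}

The predictor is the one that the argument of \cite{source} produces: it says $1/2$ on the more likely label and tells the truth on the other. The contribution here is its analysis, which has two steps.
\begin{enumerate}
\item Knowing the label cannot hurt, so at every point $p$ does at least as well as the fixed action $t=k_\ell(1/2)$.
\item Since $t$ minimizes $\ell(0,\cdot)+\ell(1,\cdot)$, these two functions have supporting lines at $t$ with opposite slopes. Hence the gain from playing $c(x)$ in place of $t$ is at most a fixed multiple of $(f(x)-\half)(t-c(x))$. By \eqref{eq:hard}, this has small expectation.
\end{enumerate}

\paragraph{The same inequality controls the hidden constant (Section~\ref{sec:more}).}
If the optimal actions lie in $[-1,1]$, as the hypotheses do, then the bound in Theorem~\ref{thm:main} is at most $4B\eps$. The proof in \cite{source} allows all real actions and says that the constant depends on $B$ alone. Theorem~\ref{thm:const} proves this in each of three situations:
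\begin{itemize}
\item the loss is Lipschitz in both of its arguments;
\item the bias $1/4$ is relaxed to $1/4-\eps^2$;
\item $\eps\le1/8$ and no atom of $\mD_\X$ has mass above $1/4$.
\end{itemize}
With no qualification at all, the assertion about the constant is false (Proposition~\ref{prop:counter}). Section~\ref{sec:more} also recovers the two extensions mentioned in \cite{source}, to nice losses and to proper losses. The proof of Theorem~\ref{thm:main} uses nothing from that section.

\subsection{Related Work}

The only earlier proof of Theorem~\ref{thm:main} that we know is the original one. It first invokes the main theorem of \cite{omni} to make the constant $1/2$ an omnipredictor. It then shows that omnipredictors are closed under moving towards the Bayes optimal predictor, using a reduction to proper losses \cite{KLST} and their representation by Bregman divergences \cite{GR}. Finally it extracts a biased predictor by splitting an $\ell_1$ distance into two parts. The closure theorem is of independent interest, but the separation needs only step~1 above.

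Step~2 replaces the appeal to \cite{omni}. The proof there conditions on each label and applies Jensen's inequality, merges the two conditional means using a covariance bound and the Lipschitz property, and then compares with the best constant action. A further comparison is needed when the prediction differs from the true mean \cite[Lemma~4.7]{swap}. Linearizing at the optimal action does all of this at once. The loss outcome indistinguishability (loss OI) method \cite{lossOI} also gives short proofs of omniprediction, but it needs hardness against nonlinear functions of the hypotheses, which \eqref{eq:hard} does not supply.

The ingredients of step~2 are classical. Bounding regret by linearization is standard in online convex optimization \cite{Z}. For smooth proper and composite losses, it is well known that the derivative is a multiple of the residual $y-v$ \cite{SAM,RW}. Lemma~\ref{lem:line} is a nonsmooth form of this fact, combined with convexity. We do not revisit the second result of \cite{source}, on loss OI, whose proof is already a few lines long.

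\section{Preliminaries}

Random variables are set in boldface. Throughout, $\y=f(\x)$ for a function $f$ satisfying \eqref{eq:hard}, and $\mu=\E[\y]$. Taking $c=1$ in \eqref{eq:hard} gives $|\mu-\half|\le\eps$.

\paragraph{Loss functions.}
A \emph{loss} is a function $\ell:\{0,1\}\times\R\to\R$. It is \emph{convex} or \emph{$B$-Lipschitz} if both $\ell(0,\cdot)$ and $\ell(1,\cdot)$ are. For $v\in[0,1]$, put
\[
\ell(v,s)=v\,\ell(1,s)+(1-v)\,\ell(0,s),
\qquad
\partial\ell(s)=\ell(1,s)-\ell(0,s).
\]
The \emph{optimal action} $k_\ell(v)$ is a minimizer of $\ell(v,\cdot)$. As in \cite{source}, minimizers are assumed to exist and ties are broken arbitrarily.

\begin{definition}[\cite{omni}]
A predictor $p:\X\to[0,1]$ is an \emph{$(\mL,\mC,\delta)$-omnipredictor} if $\Reg_\ell(p)\le\delta$ for all $\ell\in\mL$.
\end{definition}

\section{Omniprediction and Supporting Lines}\label{sec:main}

This section contains the whole proof of Theorem~\ref{thm:main}. The proof uses only the case $v=1/2$ of the next lemma, but the general case takes no longer.

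\begin{lemma}\label{lem:line}
Let $\ell$ be convex and $B$-Lipschitz, let $v\in[0,1]$, and let $t=k_\ell(v)$. There is a number $\lambda$ with $|\lambda|\le2B$ such that
\[
\ell(y,t)\le\ell(y,s)+\lambda\,(y-v)(t-s)
\qquad\text{for all }y\in\{0,1\},\ s\in\R.
\]
\end{lemma}

\begin{proof}
At its minimizer $t$, the function $v\ell(1,\cdot)+(1-v)\ell(0,\cdot)$ has left derivative at most $0$ and right derivative at least $0$. So we can pick slopes $g_y\in[-B,B]$, between the left and right derivatives of $\ell(y,\cdot)$ at $t$, with $vg_1+(1-v)g_0=0$. This equation says that $g_y=\lambda(y-v)$, where $\lambda=g_1-g_0$. By convexity, $\ell(y,s)\ge\ell(y,t)+g_y(s-t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p=\max(f,\half)$ if $\mu\le\half$, and $p=\min(f,\half)$ otherwise. Then $p-f$ never changes sign, and it has absolute value $1/2$ with probability at least $1/2$. Hence $\EAE(p)\ge1/4$.

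Fix $\ell$ and $c\in\mC$, and let $t=k_\ell(\half)$. At a point $x$ with label $y=f(x)$, the action $k_\ell(p(x))$ is either $t$ or a minimizer of $\ell(y,\cdot)$. Together with Lemma~\ref{lem:line}, this gives
\begin{equation}\label{eq:chain}
\ell\bigl(y,k_\ell(p(x))\bigr)\ \le\ \ell(y,t)\ \le\ \ell(y,c(x))+\lambda\bigl(f(x)-\half\bigr)\bigl(t-c(x)\bigr).
\end{equation}
Take expectations. By \eqref{eq:hard}, applied to $1$ and to $c$, the last term contributes at most $2B(|t|+1)\eps$.
\end{proof}

\begin{remark}
The lemma also gives a form of the theorem of \cite{omni} that it replaces. Suppose that a finitely valued predictor $q$ is multicalibrated, meaning that $\E\bigl|\E[c(\x)(\y-q(\x))\mid q(\x)]\bigr|\le\delta$ for all $c\in\mC$. Apply the lemma with $s=c(x)$ on each level set $\{q=v\}$ and average. The result is $\Reg_\ell(q)\le2B(1+\sup_v|k_\ell(v)|)\,\delta$.
\end{remark}

\section{Hidden Constants and Other Losses}\label{sec:more}

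We first remove the dependence on $|k_\ell(1/2)|$ from the regret bound. This term comes only from the imbalance of $f$, so it disappears when we linearize at $k_\ell(\mu)$.

\begin{theorem}\label{thm:const}
In the setting of Theorem~\ref{thm:main}, let $\ell$ range over convex, $B$-Lipschitz losses.
\begin{enumerate}
\item[(a)] The predictor of Theorem~\ref{thm:main} has regret at most $6B\eps$ for every $\ell$ that is also $B$-Lipschitz in the label, meaning that $|\partial\ell|\le B$.
\item[(b)] Some predictor has $\EAE\ge1/4-\eps^2$ and regret at most $4B\eps$ for every $\ell$.
\item[(c)] If $\eps\le1/8$ and no atom of $\mD_\X$ has mass above $1/4$, then some predictor has $\EAE\ge1/4$ and regret at most $4B\eps$ for every $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u=k_\ell(\mu)$. We have $\E[\y-\mu]=0$ and $|\E[(\y-\mu)c(\x)]|\le2\eps$ for $c\in\mC$. So Lemma~\ref{lem:line} with $v=\mu$ gives
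\begin{equation}\label{eq:mu}
\ell(\mu,u)=\E[\ell(\y,u)]\le\E[\ell(\y,c(\x))]+4B\eps
\qquad\text{for all }c\in\mC.
\end{equation}
It remains to compare the expected loss of each predictor with $\ell(\mu,u)$.

(a) By \eqref{eq:chain}, the expected loss is at most $\ell(\mu,t)$, where $t$ minimizes $\ell(\half,\cdot)$. The functions $\ell(\mu,\cdot)$ and $\ell(\half,\cdot)$ differ by at most $B\eps$, so $\ell(\mu,t)\le\ell(\mu,u)+2B\eps$.

(b) The predictor $\max(f,\mu)$ always outputs either $\mu$ or the label, so its expected loss is at most $\ell(\mu,u)$. Its $\EAE$ is $\mu(1-\mu)\ge1/4-\eps^2$.

(c) Exchanging the labels if necessary, assume $3/8\le\mu\le1/2$. By the assumption on atoms, $\{f=0\}$ splits into finitely many pieces of mass at most $1/4$. It therefore contains a set $S$ of mass $\sigma\in[1/8,1/4]$: take a piece of mass at least $1/8$ if there is one, and otherwise add pieces until the mass reaches $1/8$. The mean label on $T=S\cup\{f=1\}$ is $w=\mu/(\mu+\sigma)\ge1/2$.

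Predict $\max(f,w)$ on $T$ and $\mu$ elsewhere. On $T$, this does at least as well as the action $k_\ell(w)$, which is the best constant action there and so does at least as well as $u$. Off $T$, it plays $u$. Hence its expected loss is at most $\ell(\mu,u)$. Its $\EAE$ is
\[
\sigma w+(1-\mu-\sigma)\mu
=\mu(1-\mu)+\sigma w(1-\mu-\sigma)
\ge\tfrac14-\eps^2+\tfrac18\cdot\tfrac12\cdot\tfrac14\ge\tfrac14.\qedhere
\]
\end{proof}

The qualifications in Theorem~\ref{thm:const} cannot all be dropped. This does not conflict with \cite{omni}, whose theorem concerns the predictor that outputs the true mean $\mu$, rather than $1/2$.

\begin{proposition}\label{prop:counter}
For every $\eps\in(0,1/2)$, there are $\mD_\X$, $\mC$ and a $(1/2-\eps)$-hard function $f$ such that every predictor with $\EAE\ge1/4$ has unbounded regret over the convex, $1$-Lipschitz losses.
\end{proposition}

\begin{proof}
Let $\X=\{0,1\}$, $f(x)=x$ and $\Pr[\x=1]=\mu=1/2-\eps$. Let $\mC$ consist of the constants in $[-1,1]$, so that \eqref{eq:hard} holds. If
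\[
\EAE(p)=\bigl|(1-\mu)\,p(0)-\mu\,(1-p(1))\bigr|\ge\tfrac14>\mu(1-\mu),
\]
then $p(0)>\mu$ or $p(1)<\mu$. In the first case, choose $\theta\in(\mu,p(0))$ and $M>0$, and set
\[
\ell(0,s)=\theta\,|s|,\qquad \ell(1,s)=(1-\theta)\,|s-M|.
\]
The unique optimal action for the prediction $p(0)$ is $M$, so $p$ pays at least $(1-\mu)\theta M$. The hypothesis $0$ pays $\mu(1-\theta)M$. The regret is thus at least $(\theta-\mu)M$. In the second case, choose $\theta\in(p(1),\mu)$ and interchange $|s|$ and $|s-M|$. The same computation gives regret at least $(\mu-\theta)M$. Now let $M\to\infty$.
\end{proof}

We finish with the two extensions of Theorem~\ref{thm:main} noted in \cite{source}.

\begin{remark}[Nice losses]
Following \cite{omni}, call a convex loss \emph{$(B,\eta)$-nice} if it is $B$-Lipschitz on a closed interval $I$, and projecting an action onto $I$ raises the loss by at most $\eta$. Optimal actions are then chosen within $I$. For such losses, the bound of Theorem~\ref{thm:main} holds with an additional $\eta$.

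To see this, modify $\ell(y,\cdot)$ beyond each endpoint of $I$. Replace it by the larger of its value at that endpoint and its tangent line there, taken from inside $I$. (If $I$ is a point, use the value alone.) The new loss $\tilde\ell$ is convex and $B$-Lipschitz, equals $\ell$ on $I$, and is at most $\ell+\eta$ everywhere. Projecting onto $I$ never raises $\tilde\ell$, so each $k_\ell(v)$ minimizes $\tilde\ell(v,\cdot)$ over $\R$. Now apply Theorem~\ref{thm:main} to $\tilde\ell$.
\end{remark}

\begin{remark}[Proper and bounded variation losses]
As in \cite[Remark~3.6]{source}, suppose that \eqref{eq:hard} also holds for all thresholds $\mathbf 1[c>\theta]$ and $\mathbf 1[c\ge\theta]$ with $c\in\mC$. Let $\ell$ be any loss whose actions form an interval containing the values of the hypotheses, and suppose that $\partial\ell$ has total variation $V$. Then the same predictor has regret at most $2V\eps$. The argument is the discrete derivative and threshold argument of \cite{lossOI,OKK}.

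Since $\ell(y,s)=\ell(\half,s)+(y-\half)\partial\ell(s)$, the optimality of $t=k_\ell(\half)$ lets us replace the second inequality of \eqref{eq:chain} by
\[
\ell(y,t)\le\ell(y,c(x))+\bigl(f(x)-\half\bigr)\bigl(\partial\ell(t)-\partial\ell(c(x))\bigr).
\]
Up to an additive constant, $\partial\ell=\phi_1-\phi_2$, where each $\phi_i$ is nondecreasing with values in $[0,V_i]$ and $V_1+V_2=V$. The function $\phi_i(c(x))=\int_0^{V_i}\mathbf 1[\phi_i(c(x))>z]\,dz$ is an integral of thresholds of $c$. Its correlation with $f-\half$ is therefore at most $V_i\eps$ in absolute value. The same holds for the constant $\phi_i(t)$, and summing gives $2V\eps$.

A loss with actions in $[0,1]$ is \emph{proper} if $\ell(a,a)\le\ell(a,b)$ for all $a,b$. Adding this to $\ell(b,b)\le\ell(b,a)$ gives $(a-b)(\partial\ell(a)-\partial\ell(b))\le0$, so $\partial\ell$ is monotone. Every proper loss with values in $[0,1]$ thus has $V\le2$, and the regret is at most $4\eps$.
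\end{remark}

\paragraph{AI usage.} This note, including its proofs, was written by an AI model.

\end{document}
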